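# When Robinson's Condition Implies Slater's in Set-Valued Optimization Problems

Claude

*Autonomous unpublished manuscript*

We ask when the Robinson-type qualification (the range of the constraint map is a neighbourhood of the origin) implies the Slater-type one (a single value is). The maps act between Banach spaces and have a closed convex epigraph and a domain with interior points. For a weakly compactly generated decision space and a closed total ordering cone, we find a necessary and sufficient condition. For maps from $L^p[0,1]$ to the pointwise ordered space $L^q[0,1]$, $1<p,q<\infty$, the implication holds unless $q=p$, $q=2$, or $2<q<p$. When it holds, a normalized Robinson modulus $\delta$ guarantees a Slater margin of order $\delta^\gamma$, and we determine the best exponent $\gamma$.

*Key Words:* set-valued maps; constraint qualifications; Slater points; incomparable Banach spaces; contingent epiderivatives.

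## 1. INTRODUCTION

Multiplier rules for set-valued problems usually rest on interiority conditions. Robinson [2] and Ursescu [3] proved the open mapping theorem for maps with closed convex graph. Boţ and Csetnek [4] compared the qualifications that arise from generalized interiors. Huang [1] arranged four qualifications in a chain $(Q_0)\Rightarrow(Q_1)\Rightarrow(Q_2)\Rightarrow(Q_3)$ and reversed the last two arrows under convexity and interiority assumptions. He then derived Kuhn–Tucker conditions in terms of the contingent epiderivatives of Jahn and Rauh [5].

The first arrow is not reversed in [1]. For a constraint map $H$ from $X$ to $W$, condition $(Q_1)$ is of Robinson type: every small perturbation of the constraint can be met by some decision. Condition $(Q_0)$ is of Slater type: one decision meets them all. The two agree if the ordering cone $W_+$ has interior points. Otherwise $H(x)=x+W_+$ separates them, but this example needs $X=W$. We ask for which spaces $X$ and cones $W_+$ the first arrow can be reversed. We have not found this question in the literature.

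Three earlier results come closest. A theorem of Borwein, Lucet, and Mordukhovich [6] settles the case $\dim X<\infty$. If the graph of $H$ is a subspace, the matter reduces to whether $X$ and $W$ have a common infinite-dimensional quotient, a relation studied by González and Onieva [7]. For conic linear systems, Freund and Vera [8] estimate inscribed balls by means of the width of the cone. That width is zero for the positive cone of $L^q[0,1]$.

Section 2 fixes the class of maps. Section 3 gives the exact criterion for weakly compactly generated $X$ and shows that it differs from the linear one. Section 4 treats pointwise constraints, for which we obtain sharp dimension-free estimates. If $X$ is a Hilbert space and $q\ne2$, the exponent is $1+2/|q-2|$. Section 5 draws a consequence for the optimality conditions of [1].

## 2. NOTATIONS AND PRELIMINARIES

Let $X,W$ be real Banach spaces with closed unit balls $B_X,B_W$. Let $W_+\subset W$ be a closed convex cone, possibly $\{0\}$, with dual cone $W_+^*$. The cone is *total* if $W_+-W_+$ is dense in $W$. A space is *weakly compactly generated* (WCG) if it is the closed span of a weakly compact set; separable spaces and reflexive spaces are WCG. We write $p'$ for the exponent conjugate to $p$.

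The problem considered in [1] is
$$\min F(x)\quad\text{s.t. } x\in D,\quad G(x)\cap -Z_+\ne\emptyset,\quad H(x)\cap -W_+\neq\emptyset .$$
Here $F,G,H$ have nonempty values on $D\subset X$, and $Z_+$ is a convex cone with interior points. Replacing $H$ by $H+W_+$ changes neither the feasible set nor the epigraph, so we always make this replacement. We put $H(x)=\emptyset$ off $D$. The two qualifications then read as follows.

$(Q_0)$ For some $x$, $G(x)\cap-\operatorname{int}Z_+\ne\emptyset$ and $0\in\operatorname{int}H(x)$.

$(Q_1)$ (i) For some $x$, $G(x)\cap-\operatorname{int}Z_+\ne\emptyset$ and $0\in H(x)$. (ii) $0\in\operatorname{int}H(D)$.

Suppose that the epigraphs of $G$ and $H$ are convex. If $x_1$ satisfies $(Q_1)$(i) and $0\in\operatorname{int}H(x_2)$, then $(1-\lambda)x_1+\lambda x_2$ satisfies $(Q_0)$ for small $\lambda>0$. Also, $G$ may be a constant in $-\operatorname{int}Z_+$. Hence we may drop $G$ and compare

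(R) $0\in\operatorname{int}H(D)$;

(S) $0\in \operatorname{int}H(x)$ for some $x\in D$.

DEFINITION 2.1. (a) $H$ is *admissible* if $H=H+W_+$, its graph $\Gamma$ is closed and convex, and $\operatorname{int}D\neq\emptyset$.

(b) An admissible $H$ is *$\delta$-regular*, where $0<\delta\le1$, if
$$0\in H(0),\qquad H(x)\cap B_W\ne\emptyset\ \ \forall x\in B_X,\qquad \delta B_W\subset H(B_X).$$
Its *Slater margin* is $r(H)=\sup\{r\ge0\mid rB_W\subset H(x)\text{ for some }x\in B_X\}$.

(c) A convex set is *almost solid* if its affine hull is closed and of finite codimension, and the set has nonempty interior relative to that hull.

LEMMA 2.1 (see [2, 3]). *If a map $H$ between Banach spaces has closed convex graph and $w_0\in H(x_0)\cap\operatorname{int}H(X)$, then $w_0\in\operatorname{int}H(x_0+B_X)$.*

LEMMA 2.2. *An admissible map satisfying* (R) *becomes $\delta$-regular, for some $\delta$, after a translation in $X$ and a rescaling of the norm of $X$.*

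*Proof.* Take $x_1\in\operatorname{int}D$ and $w_1\in H(x_1)$. By (R), $-\varepsilon w_1\in H(x_2)$ for some $\varepsilon>0$ and $x_2\in D$. Then $x_0=(\varepsilon x_1+x_2)/(1+\varepsilon)$ lies in $\operatorname{int}D$, and $0\in H(x_0)$. Translate $x_0$ to $0$. Lemma 2.1 gives $\alpha,\beta\in(0,1]$ with $\alpha B_X\subset H^{-1}(B_W)$ and $\beta B_W\subset H(B_X)$. Take $\alpha B_X$ as the new unit ball and $\delta=\alpha\beta$. ∎

For a $\delta$-regular map, define the convex cone
$$P=\{(u,f,t)\in X^*\times W^*\times\mathbb R\mid \langle x,u\rangle\le\langle w,f\rangle+t\ \ \forall (x,w)\in\Gamma\}.$$
By the separation theorem, these inequalities describe $\Gamma$. Definition 2.1 gives, for all $(u,f,t)\in P$,
$$t\ge0,\qquad f\in W_+^*,\qquad \|u\|\le\|f\|+t,\qquad \delta\|f\|\le\|u\|+t. \tag{2.1}$$

LEMMA 2.3 (see [6]). *Let $\Gamma\ni0$ be a closed convex subset of a Banach space $E$. If $\varepsilon B_E\subset\Gamma+\operatorname{conv}(\pm\Phi)$ for some $\varepsilon>0$ and some finite set $\Phi$, then $\Gamma$ is almost solid.*

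*Proof.* The space $V=\operatorname{span}\Gamma$ has a finite-dimensional algebraic complement $E_0$. The $V$-components of the points of $\Phi$ lie in the span of some $c_1,\dots,c_k\in\Gamma$. Put $c=(c_1+\dots+c_k)/(k+1)$. Then $\operatorname{conv}(\pm\Phi)\subset\lambda(\Gamma-c)+E_0$ for some $\lambda>0$. Hence $\varepsilon B_E\cap V\subset(1+\lambda)\Gamma-\lambda c$. So $\Gamma$ has interior relative to $V$, and $V$ is closed because $\Gamma$ is. ∎

LEMMA 2.4 (see [9]). *Let $E$ be WCG. Every point in the weak\* closure of a bounded set in $E^*$ is the weak\* limit of a sequence from that set. For every countable set in $E^*$, there is a bounded projection of $E$ with separable range whose adjoint fixes each point of the set.*

## 3. GENERALIZED CONSTRAINT QUALIFICATIONS

Below, "cone" denotes the set of finite nonnegative combinations. A sequence is *seminormalized* if its norms are bounded and bounded away from zero.

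DEFINITION 3.1. (a) A seminormalized sequence $(u_n)$ in $E^*$ is *block null* if, for each $e\in E$,
$$\sup\{|\langle e,u\rangle|\mid u\in\operatorname{cone}\{u_n\mid n\ge m\},\ \|u\|\le1\}\to0\qquad(m\to\infty).$$

(b) $X$ and $W_+$ are *linked* if there are block null sequences $(u_n)$ in $X^*$ and $(f_n)$ in $W_+^*$, and a constant $\kappa$, such that
$$\kappa^{-1}\Big\|\sum a_nf_n\Big\|\le\Big\|\sum a_nu_n\Big\|\le\kappa\Big\|\sum a_nf_n\Big\| \tag{3.1}$$
for all finitely supported sequences of coefficients $a_n\ge0$.

Part (a) is a one-sided variant of the weak\* basic sequences of Johnson and Rosenthal [10]. For isomorphisms between cones, compare [11]. The next lemma shows that, when $X$ and $W$ are both WCG, "block null" in (b) may be replaced by "seminormalized and weak\* null."

LEMMA 3.1. (a) *If $E$ is WCG, every seminormalized weak\* null sequence in $E^*$ has a block null subsequence.*

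(b) *Every block null sequence has a subsequence, again written $(u_n)$, with the following property. If $a_n\ge0$ and $S=\sup_m\|\sum_{n\le m}a_nu_n\|<\infty$, then $\sum a_nu_n$ converges weak\*, and its sum has norm between $S/4$ and $S$.*

*Proof.* (a) Take a projection $\pi$ for the sequence as in Lemma 2.4, and a dense sequence $(e_j)$ in $\pi E$. A seminormalized weak\* null sequence has a basic subsequence [12, Section 1.5]. So we may assume that $|a_k|\le K\|\sum a_nu_n\|$ for all $k$, and that $|\langle e_j,u_n\rangle|\le2^{-n}$ for $j\le n$. The required limit then holds at each $e_j$. It holds on $\pi E$ by density, and on $E$ because $\langle e,u_n\rangle=\langle\pi e,u_n\rangle$.

(b) Suppose that the first $m$ terms have been chosen. Take a finite set $\Phi_m\subset B_E$ with $\|v\|\le2\max_{e\in\Phi_m}|\langle e,v\rangle|$ on their span. Choose all later terms so far out that $|\langle e,u\rangle|\le\|u\|/8$ for $e\in\Phi_m$ and $u$ in their cone.

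The differences of the partial sums $v_m$ have norm at most $2S$. By block nullity, $v_m$ converges weak\* to some $v$, and $\|v\|\le S$. Moreover $|\langle e,v-v_m\rangle|\le S/4$ on $\Phi_m$. Hence $\|v_m\|\le2\|v\|+S/2$ for every $m$, and so $S\le4\|v\|$. ∎

THEOREM 3.1. *Let $X$ be WCG, and let $W_+$ be a closed convex cone in a Banach space $W$. The following are equivalent.*

(a) *$X$ and $W_+$ are not linked.*

(b) *Every admissible map whose range has interior points has an almost solid graph.*

*If $W_+$ is total, they are also equivalent to the following.*

(c) (R) *implies* (S) *for every admissible map.*

*Proof.* (a) $\Rightarrow$ (b). After a translation in $W$, Lemma 2.2 allows us to assume that $H$ is $\delta$-regular. Give $X\times W$ the maximum norm, and suppose that $\Gamma$ is not almost solid.

Let $\Phi\subset X$ be finite and $0<\varepsilon\le\delta/2$. By Lemma 2.3, the closed convex set $\Gamma+\operatorname{conv}(\pm\Phi)\times\{0\}$ misses a point of norm at most $\varepsilon$. Separation gives $(u,f,t)\in P$ with
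$$\|u\|+\|f\|=1,\qquad t+\max_{x\in\Phi}|\langle x,u\rangle|<\varepsilon .$$
By (2.1), $\|u\|\ge\delta/4$. Normalize $u$ and apply Lemma 2.4 to $X\oplus\mathbb R$. We obtain $(u_n,f_n,t_n)\in P$ with $\|u_n\|=1$, $u_n\to0$ weak\*, and $t_n\to0$. (This passage from nets to sequences is familiar from the theory of normal compactness [13].)

Pass to a subsequence that is block null, satisfies Lemma 3.1(b), and has $\sum t_n\le1/16$. Let $(u,f,t)=\sum a_n(u_n,f_n,t_n)$ be a finite nonnegative combination. Then $a_n\le8\|u\|$, so $t\le\|u\|/2$. Now (2.1) gives
$$\tfrac12\|u\|\le\|f\|\le\tfrac3{2\delta}\|u\|,$$
which is (3.1).

Given $w\in\delta B_W$, choose $x$ with $w\in H(x)$. If the combination involves only indices $n\ge m$, then
$$-\langle w,f\rangle\le|\langle x,u\rangle|+8\|u\|\sum_{n\ge m}t_n .$$
Applying this to $w$ and to $-w$ shows that $(f_n)$ is block null. Thus $X$ and $W_+$ are linked.

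(b) $\Rightarrow$ (a) and (c) $\Rightarrow$ (a). Suppose that $X$ and $W_+$ are linked. We may assume that both sequences satisfy Lemma 3.1(b). Define
$$H(x)=\{w\in W\mid\langle x,u_n\rangle\le\langle w,f_n\rangle\ \ \forall n\}.$$
Its graph $\Gamma$ is a closed convex cone, and $H=H+W_+$. We first show that $D=X$ and $H(X)=W$.

Let $Q$ be the convex cone of all pairs $(\sum a_nu_n,\sum a_nf_n)$ with $a_n\ge0$ and bounded partial sums. By (3.1) and Lemma 3.1(b),
$$\|u\|\le4\kappa\|f\|,\qquad\|f\|\le4\kappa\|u\|,\qquad\forall(u,f)\in Q. \tag{3.2}$$
Along a bounded net in $Q$, the partial sums and the coefficients are uniformly bounded. A subnet therefore has convergent coefficients. By block nullity, the tails are uniformly small at each point of $X\times W$, so this subnet converges weak\* to a point of $Q$. The Krein–Šmulian theorem shows that $Q$ is weak\* closed. By the bipolar theorem, $Q$ contains every pair $(u,f)$ such that $\langle x,u\rangle\le\langle w,f\rangle$ on $\Gamma$.

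Suppose that $u\in X^*$ is at most $1$ on $H^{-1}(B_W)$. Then $\langle x,u\rangle\le\|w\|$ on $\Gamma$. Separate the cone $\{(w,\langle x,u\rangle)\mid(x,w)\in\Gamma\}$ from the open cone $\{(w,\lambda)\mid\lambda>\|w\|\}$. This gives $f\in B_{W^*}$ with $(u,f)\in Q$, so $\|u\|\le4\kappa$ by (3.2). Hence the closure of $H^{-1}(B_W)$ contains $(4\kappa)^{-1}B_X$.

Consequently each $x\in X$ is a sum $\sum x_k$, where $(x_k,w_k)\in\Gamma$ and $\sum(\|x_k\|+\|w_k\|)<\infty$. Since $\Gamma$ is a closed convex cone, $x\in D$. The same argument for $-\Gamma$, with the spaces interchanged, gives $H(X)=W$. Thus $H$ is admissible and satisfies (R).

If $w+\varepsilon B_W\subset H(x)$, then $\varepsilon\|f_n\|\le\langle w,f_n\rangle-\langle x,u_n\rangle\to0$, so $\varepsilon=0$. Hence (c) fails.

If $\Gamma$ were almost solid, the same estimate at a relative interior point would give $(u_n,-f_n)\to0$ in norm on $\operatorname{span}\Gamma$. The weak\* null sequence $(u_n,-f_n)$ also tends to zero in norm on a finite-dimensional complement. This contradicts seminormalization, so (b) fails.

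(b) $\Rightarrow$ (c) for total $W_+$. Let $H$ be admissible and satisfy (R). If $(u,f)$ is constant on $\Gamma$, then $f$ annihilates $W_+$, so $f=0$. Then $u$ is constant on $D$, so $u=0$. Therefore the almost solid set $\Gamma$ has interior points. The projection of $\operatorname{int}\Gamma$ to $W$ is open, convex, and dense in $H(D)$. It thus equals $\operatorname{int}H(D)$ and contains $0$, which gives (S). ∎

COROLLARY 3.1. *Let $X$ and $W$ be two different members of the family $c_0$, $\ell_p$ $(1<p<\infty)$. If both projections of a closed convex set in $X\times W$ have interior points, then the set is almost solid.*

*Proof.* Take $W_+=\{0\}$. By a gliding hump argument, every seminormalized weak\* null sequence in $\ell_s$, where $1\le s<\infty$ and $\ell_1=c_0^*$, has a subsequence equivalent to the unit vector basis. Sums of $N$ of its terms have norm of order $N^{1/s}$. Hence (3.1) is impossible for two different exponents. ∎

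*Remark* 3.1. The convex criterion differs from the linear one. A closed subspace of $X\times W$ that projects onto both factors induces an isomorphism between a quotient of $X$ and a quotient of $W$. It has finite codimension exactly when these quotients are finite-dimensional. This is always so for $c_0$ and James's space $J$, because every infinite-dimensional closed subspace of $\ell_1$ contains $\ell_1$, while $J^*$ does not.

However, any two separable nonreflexive spaces are linked when $W_+=\{0\}$. Each dual contains a weak\* null sequence that is not weakly null. On a subsequence, some functional is bounded below by a positive constant. Then $\|\sum a_nu_n\|$ is comparable to $\sum a_n$ for $a_n\ge0$, and the subsequence is block null. So Corollary 3.1 holds in $c_0\times J$ for subspaces and fails for convex cones.

*Remark* 3.2. The assumption $\operatorname{int}D\ne\emptyset$ is needed in (b), as the inverse of an injective compact operator $\ell_4\to\ell_2$ shows.

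Some assumption on $X$ is needed too. Let $X=W$ consist of the bounded, countably supported functions on an uncountable set, with the supremum norm and pointwise order. Any sequence of positive functionals is normed by one indicator function, so $X$ and $W_+$ are not linked. Yet $H(x)=x+W_+$ satisfies (R) and not (S).

## 4. POINTWISE CONSTRAINTS

In this section $W=L^q(\mu)$ carries its pointwise order, $1<q<\infty$, and $s=q'$. For a $\delta$-regular map, a *sample* is a random element $(u,f,t)$ of $P$ that takes finitely many values and has $\|f\|=1$. Its independent copies are written $(u_i,f_i,t_i)$. Summing such copies is an instance of Maurey's empirical method [14].

LEMMA 4.1. *Let $H$ be $\delta$-regular and $r>0$.*

(a) *If $X$ is reflexive and $\|\mathbb Eu\|+\mathbb Et\ge r$ for every sample, then $r(H)\ge r$.*

(b) *If $\|\mathbb Ef\|+\mathbb Et\ge r$ for every sample, then $r(H)\ge\delta r/2$.*

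*Proof.* (a) The pairs $(\mathbb Eu,\mathbb Et)$ form a convex set at distance at least $r$ from the origin of $X^*\oplus_1\mathbb R$. By separation, and since $t\ge0$, there is $x\in B_X$ with $t-\langle x,u\rangle\ge r$ whenever $(u,f,t)\in P$ and $\|f\|=1$. Therefore $t-\langle x,u\rangle\ge r\|f\|$ on all of $P$, the case $f=0$ being covered by (2.1). This means that $rB_W\subset H(x)$.

(b) Since $W$ is reflexive, the same argument gives $w_0\in B_W$ with $t+\langle w_0,f\rangle\ge r\|f\|$ on $P$. Thus $w_0+rB_W\subset H(0)$. Choose $x\in B_X$ with $-\delta w_0\in H(x)$. By convexity, $H(x/(1+\delta))$ contains $\frac{\delta r}{1+\delta}B_W$. ∎

LEMMA 4.2. *Let $W=L^q[0,1]$ and $\eta>0$. Suppose that a linear map $T\colon\ell_s^n\to X^*$ satisfies $\eta\|a\|_s\le\|Ta\|\le\|a\|_s$. Then there is an $(\eta/2)$-regular map with $r(H)\le\|T\mathbf 1\|/n$, where $\mathbf 1=(1,\dots,1)$.*

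*Proof.* Write $T=A^*$ with $A\colon X\to\ell_q^n$. Then $\|A\|\le1$, and $A(B_X)$ contains the ball of radius $\eta/2$. Split $[0,1]$ into $n$ equal intervals $I_i$, and put $(\Lambda w)_i=n^{1/s}\int_{I_i}w$. The positive operator $\Lambda$ maps $B_W$ onto the unit ball of $\ell_q^n$. Hence $H(x)=\{w\mid\Lambda w\ge Ax\}$ is $(\eta/2)$-regular.

If $rB_W\subset H(x)$ and $x\in B_X$, then $(Ax)_i\le-r$ for each $i$. Summing over $i$ gives $nr\le\|T\mathbf 1\|$. ∎

THEOREM 4.1. *Let $X$ be any Banach space and $W=L^q[0,1]$, $1<q<\infty$. The following are equivalent.*

(a) *For each $\delta\in(0,1]$, the Slater margins of all $\delta$-regular maps have a positive lower bound.*

(b) *$X^*$ does not contain the spaces $\ell_{q'}^n$, $n\ge1$, with uniformly bounded distortion.*

*Proof.* If (b) fails, Lemma 4.2 gives a fixed $\delta$ and $\delta$-regular maps with margins at most $n^{-1/q}$.

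Suppose that (a) fails for some $\delta$, and fix $N$. By Lemma 4.1(b), there are $\delta$-regular maps with samples for which $\varepsilon=\|\mathbb Ef\|+\mathbb Et$ is arbitrarily small. For $i\ne j$, independence and Hölder's inequality give
$$\mathbb E\|f_i\wedge f_j\|^s\le\int\mathbb E(f^{s-1})\,\mathbb Ef\le\varepsilon .$$
So there are outcomes in which all $t_i$ and all $\|f_i\wedge f_j\|$, for $i\neq j$ and $i,j\le N$, are as small as we wish. The functions $g_i=(f_i-\sum_{j\ne i}f_j)^+$ are disjoint, and $\|f_i-g_i\|\le\sum_{j\ne i}\|f_i\wedge f_j\|$. By (2.1), we can therefore arrange that
$$\tfrac\delta2\|a\|_s\le\Big\|\sum_{i\le N}a_iu_i\Big\|\le2\|a\|_s\qquad\text{whenever all }a_i\ge0. \tag{4.1}$$

Letting $N\to\infty$, we obtain an infinite sequence satisfying (4.1) in an ultrapower of $X^*$. It is weakly null, by the upper estimate and $s>1$. Every seminormalized weakly null sequence has a subsequence with an unconditional spreading model [15; 12]. This model inherits (4.1), so it is equivalent to the unit vector basis of $\ell_s$. Thus the ultrapower contains the spaces $\ell_s^n$ uniformly, and so does $X^*$. ∎

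For $1<p<\infty$, put $p_+=\max(p,2)$ and $p_-=\min(p,2)$. Define
$$\gamma(p,q)=\begin{cases}1+\dfrac{p_+}{q-p_+},& q>p_+\quad\text{(range I)},\\[2mm] 1+\dfrac{p_-}{p_--q},& q<p_-\quad\text{(range II)},\\[2mm] 1+\dfrac{p}{q-p}+\dfrac2{2-q},& p<q<2\quad\text{(range III)}.\end{cases}$$

THEOREM 4.2. *Let $X=L^p(\nu)$ and $W=L^q(\mu)$, where $1<p,q<\infty$.*

(a) *In ranges* I–III, *every $\delta$-regular map satisfies*
$$r(H)\ge c\,\delta^{\gamma(p,q)},$$
*where $c>0$ depends only on $p$ and $q$. In particular,* (R) *implies* (S) *for admissible maps.*

*Suppose further that $\nu$ and $\mu$ are Lebesgue measure on $[0,1]$.*

(b) *In ranges* I–III, *for every sufficiently small $\delta$ there is a $\delta$-regular map with $r(H)\le C\delta^{\gamma(p,q)}$, where $C$ depends only on $p$ and $q$.*

(c) *In the remaining cases, namely $q=p$, $q=2$, or $2<q<p$, some admissible map satisfies* (R) *and not* (S).

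We use the following inequalities for sums of independent variables. The constants depend only on the exponents.

LEMMA 4.3 (see [16] for (a), (b), and [17, Chapters 6 and 9] for (c), (d)).

(a) *If $\xi_i\ge0$ and $s\geq1$, then $\mathbb E(\sum\xi_i)^s\le C\big(\sum\mathbb E\xi_i^s+(\sum\mathbb E\xi_i)^s\big)$.*

(b) *If the $\xi_i$ are real and centred, and $b>2$, then $\mathbb E|\sum\xi_i|^b\le C\big(\sum\mathbb E|\xi_i|^b+(\sum\mathbb E\xi_i^2)^{b/2}\big)$.*

(c) *If the $y_i$ are centred random vectors in a Banach space, $\|y_i\|\le2$, and $b>1$, then $(\mathbb E\|\sum y_i\|^b)^{1/b}\le C(\mathbb E\|\sum y_i\|+2)$.*

(d) *The space $L^{p'}$ has type $(p_+)'$ and cotype $(p_-)'$. Hence, for copies of a centred vector $y$ in $L^{p'}$ with $\|y\|\le2$,*
$$cN^{1-1/p_-}\,\mathbb E\|y\|\le\mathbb E\Big\|\sum_{i\le N}y_i\Big\|\le CN^{1-1/p_+}.$$

*Proof of Theorem* 4.2. The constants $c,C$ depend only on $p,q$. Put $b=p'$, and in range III put $\alpha=1/p-1/q$ and $\beta=1/q-1/2$. In ranges I, II, and III respectively, let
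$$\theta=\frac1{p_+}-\frac1q,\qquad\theta=\frac1q-\frac1{p_-},\qquad\theta=\frac{\alpha\beta}{\alpha+\beta}.$$
In each case $\gamma=1+1/(q\theta)$.

(a) Take a sample and put $\rho=\|\mathbb Eu\|+\mathbb Et$. By Lemma 4.1(a), it suffices to show that $\rho\ge c\delta^\gamma$.

Let $v=u/\max(1,\|u\|)$ and $y=v-\mathbb Ev$. By (2.1), $\|u-v\|\le t$, so $\|\mathbb Ev\|\le\rho$. Also $y$ is centred and $\|y\|\le2$. Set
$$\varphi(N)=\mathbb E\Big\|\sum_{i\le N}y_i\Big\|,\qquad\psi(N)=\mathbb E\Big\|\sum_{i\le N}f_i\Big\|.$$
We have $\mathbb E\|\sum_{i\le N}(u_i-y_i)\|\le2N\rho$. The sum of the $N$ copies belongs to $P$, so (2.1) yields
$$\delta\psi(N)-3N\rho\le\varphi(N)\le\psi(N)+3N\rho. \tag{4.2}$$
The mean of the sample also belongs to $P$, so $\|\mathbb Ef\|\le\rho/\delta$. Since $f_i\ge0$, we have $(\sum f_i)^s\ge\sum f_i^s$. Integrating this inequality and Lemma 4.3(a) with respect to $\mu$ gives
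$$N^{1/s}\le\psi(N)\le C(N^{1/s}+N\rho/\delta). \tag{4.3}$$

Suppose that a positive integer $M$ satisfies
$$\rho\le\tfrac16\,\delta M^{-1/q}. \tag{4.4}$$
Then $N\rho\le\delta N^{1/s}/6$ for $N\le M$, and (4.2) and (4.3) give
$$\tfrac12\delta N^{1/s}\le\varphi(N)\le CN^{1/s},\qquad1\le N\le M. \tag{4.5}$$
We claim that
$$\delta\le C_1M^{-\theta} \tag{4.6}$$
for a constant $C_1=C_1(p,q)\ge1$.

In range I, Lemma 4.3(d) gives $\frac12\delta M^{1/s}\le\varphi(M)\le CM^{1-1/p_+}$, which is (4.6).

In range II, it gives $c\delta M^{1-1/p_-}\le\varphi(M)\le CM^{1/s}$, because $\varphi(1)\ge\delta/2$. This is again (4.6).

In range III, we have $2<s<b$, $\alpha=1/s-1/b$, and $\beta=1/2-1/s$. Put $\sigma=\|(\mathbb Ey^2)^{1/2}\|_b$. Apply Jensen's inequality and Lemma 4.3(b) pointwise, and integrate with respect to $\nu$. We get
$$\sigma N^{1/2}\le\Big(\mathbb E\Big\|\sum_{i\le N}y_i\Big\|^b\Big)^{1/b}\le C(N^{1/b}+\sigma N^{1/2}).$$
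The left inequality at $N=M$, together with Lemma 4.3(c) and (4.5), gives $\sigma\le CM^{-\beta}$. The right inequality and (4.5) then give
$$\delta\le C\big(N^{-\alpha}+(N/M)^\beta\big),\qquad1\le N\le M.$$
Choosing $N=\lceil M^{\beta/(\alpha+\beta)}\rceil$ proves (4.6).

Now let $M$ be the least integer greater than $(C_1/\delta)^{1/\theta}$. Then (4.6) fails, and hence so does (4.4). Thus $\rho\ge c\delta^{1+1/(q\theta)}$, as required. The last assertion of (a) follows from Lemma 2.2.

(b) We start from the classical embeddings of $\ell_s^n$; see [18] and [19, Section 1.5], where $\theta$ appears as the exponent of the least distortion in $L^b$. In the three ranges respectively, define
$$T_0a=a\in\ell^n_{(p_+)'},\qquad T_0a=n^{-\theta}a\in\ell^n_{(p_-)'},\qquad T_0a=(a,n^{-\beta}a)\in\ell_b^n\oplus_1\ell_2^n .$$
Hölder's inequality gives $n^{-\theta}\|a\|_s\le\|T_0a\|\le2\|a\|_s$. In range III, one uses $\|a\|_s\le\|a\|_2^\lambda\|a\|_b^{1-\lambda}$ with $\lambda=\alpha/(\alpha+\beta)$.

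We now make the embedding as short as possible in the direction $\mathbf 1$. Let $\bar a$ be the mean of the coordinates of $a$, and put
$$Ta=\big(T_0(a-\bar a\mathbf 1),\ n^{1/s-\theta}\bar a\big).$$
With the sum norm on the target,
$$n^{-\theta}\|a\|_s\le\|Ta\|\le5\|a\|_s,\qquad\|T\mathbf 1\|=n^{1/s-\theta}.$$
The target spaces embed uniformly in $X^*=L^b[0,1]$, which contains $\ell_b\oplus\ell_2$. After rescaling $T$, Lemma 4.2 gives a $(cn^{-\theta})$-regular map with
$$r(H)\le Cn^{-\theta-1/q}=Cn^{-\theta\gamma}.$$
Take the largest $n$ for which $cn^{-\theta}\ge\delta$.

(c) Here $s=b$, $s=2$, or $b<s<2$. In these cases $L^s[0,1]$ embeds in $L^b[0,1]$ [12, Section 6.4]. By duality there is a bounded linear surjection $A\colon X\to W$. The map $H(x)=Ax+W_+$ is admissible and onto, and all its values have empty interior. ∎

*Remark* 4.1. For $W=\ell_q^n$, the width of the positive cone gives the elementary bound $r(H)\ge\delta n^{-1/q}$. It deteriorates as the number $n$ of constraints grows. For Euclidean $X$ and $q\ne2$, Theorem 4.2 gives $r(H)\ge c_q\delta^{1+2/|q-2|}$, independently of $n$ and of $\dim X$.

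## 5. OPTIMALITY CONDITIONS

The necessary conditions in [1, Theorem 4.2 and Corollary 4.2] are proved under the standing assumption $\operatorname{int}W_+\ne\emptyset$. We show that, for unlinked data with a total cone, this assumption follows from the others.

Let $F,G$ take values in Banach spaces $Y,Z$ ordered by convex cones $Y_+,Z_+$, and put $K=Y_+\times Z_+\times W_+$. Recall from [5] that a contingent epiderivative is a single-valued map whose $K$-epigraph is the contingent cone to the $K$-epigraph of the given map. In this section $H$ need not be admissible.

THEOREM 5.1. *Let $X$ be WCG and not linked with the closed convex cone $W_+$. Suppose that $(F,G,H)$ has a convex $K$-epigraph and that $(Q_1)$ holds. If the contingent epiderivative of $(F,G,H)$ at some point $(x_0,y_0,z_0,w_0)$ of its graph exists and is defined on all of $X$, then $W_+$ is almost solid. In particular, $\operatorname{int}W_+\ne\emptyset$ if $W_+$ is total, and $\dim W<\infty$ if $W_+=\{0\}$.*

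*Proof.* Let $h$ be the $W$-component of the epiderivative, and put $H_0(x)=h(x)+W_+$. The epigraph of the epiderivative is a closed convex cone containing $\operatorname{epi}(F,G,H)-(x_0,y_0,z_0,w_0)$. Hence the graph of $H_0$ is a convex cone, and $H_0(X)\supset H(D)-w_0$ has interior points.

Apply Lemma 2.1 to the inverse of the map whose graph is that epigraph. We obtain a constant $L$ such that $-h(x)\in W_++L\|x\|B_W$ for all $x$. If $w_n\in H_0(x_n)$ and $(x_n,w_n)\to(x,w)$, subadditivity gives
$$w_n-h(x)\in W_+-h(x-x_n)\subset W_++L\|x-x_n\|B_W .$$
So $w\in H_0(x)$, and $H_0$ is admissible.

By Theorem 3.1, the graph of $H_0$ is almost solid. Its section through a relative interior point is then almost solid in $W$, and this section is a translate of $W_+$. ∎

COROLLARY 5.1. *Let $W=L^q[0,1]$ be ordered pointwise, and let $X=L^p(\nu)$ with $(p,q)$ in one of the ranges* I–III. *If $(F,G,H)$ has a convex $K$-epigraph and satisfies $(Q_1)$, then at no point does it have a contingent epiderivative defined on all of $X$.*

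*Proof.* By Theorems 4.2 and 3.1, $X$ and $W_+$ are not linked. The cone $W_+$ is total and has empty interior, so the conclusion of Theorem 5.1 is impossible. ∎
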